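# The Price of Closed-Form Smoothing in Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing methods for composite optimization treat a sum of Euclidean norms one term at a time, because this keeps the gradient in closed form. We ask how much is lost against the best possible smoothing, whose evaluation requires a proximal step. The loss is measured by the product of the approximation error and the Lipschitz constant of the gradient. With suitable weights, nothing is lost for the overlapping group lasso. For the fused lasso on general graphs, we prove that the worst-case loss is exactly $3/2$. When each linear form involves at most $k$ variables, we prove that it is $\pi/2-\exp(-(\pi/2+o(1))\sqrt k)$. These results also give sharp forms of Nesterov's $\pi/2$ theorem, or the little Grothendieck inequality, for matrices with sparse rows.

## 1 Introduction

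Many estimators in statistics and machine learning are computed by solving
$$\min_{x\in\mathbb R^p} f(x)+h(x),\qquad h(x)=\sum_{g\in\mathcal G}\|A_gx\|=\max_{v\in Q}v^TAx. \tag{1}$$
Here $f$ is a smooth convex loss, $\|\cdot\|$ is the Euclidean norm, $A$ is obtained by stacking the nonzero matrices $A_g$, and $Q$ is a product of unit balls. We call $h$ *$k$-sparse* if every row of $A$ has at most $k$ nonzero entries. The overlapping group lasso [8] is 1-sparse. The fused lasso [18], its versions on weighted and signed graphs [4], and their sums with group penalties are 2-sparse.

The proximal mapping of such a function usually has no closed form. Lin, Chen and Peña [10] therefore replace $h$ by Nesterov's smooth approximation [12] and apply an accelerated stochastic gradient method. The resulting algorithm is called SSG.

Call $\tilde h$ a *smoothing* of $h$ if it is convex, its gradient has a finite Lipschitz constant $L(\tilde h)$, and its error
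$$\Delta(\tilde h)=\sup(h-\tilde h)-\inf(h-\tilde h)$$
is finite. In the bound of [10] after $N$ iterations, smoothing contributes the two terms $\Delta(\tilde h)+L(\tilde h)R/(N+2)^2$. Here $R=4D^2+2\sigma^2$, where $D$ is the initial distance to a solution and $\sigma^2$ bounds the gradient variance. After the best rescaling $t\tilde h(x/t)$, these terms add up to
$$\frac{\sqrt{2R\,C(\tilde h)}}{N+2},\qquad\text{where } C(\tilde h)=2L(\tilde h)\Delta(\tilde h). \tag{2}$$
We call $C(\tilde h)$ the *cost* of the smoothing. The same product governs deterministic smoothing methods [2, 12].

The least possible cost is $\Lambda^2$, where $\Lambda=\max_{\|x\|=1}h(x)$ is the Lipschitz constant of $h$. This is a special case of the theory of Samakhoana and Grimmer [16]. It is attained by the Moreau envelope, whose gradient requires the very proximal mapping that one wanted to avoid. The closed-form gradients in [4, 10] come instead from *termwise* smoothings,
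$$\tilde h(x)=\sum_g\psi_g(A_gx),\qquad \psi_g\text{ finite and convex}.$$

In this paper we determine the price of this restriction. Define
$$\kappa_k=\sup_{h\ k\text{-sparse}}\ \inf_{\tilde h\text{ termwise}}\ \frac{C(\tilde h)}{\Lambda^2},$$
where the supremum runs over all dimensions and all $k$-sparse representations (1). We prove that
$$\boxed{\ \kappa_1=1,\qquad \kappa_2=\frac32,\qquad \kappa_k=\frac\pi2-\exp\Big(-\Big(\frac\pi2+o(1)\Big)\sqrt k\Big)\quad(k\to\infty).\ } \tag{3}$$
The upper bounds use Nesterov's scheme with one smoothing parameter per term. The lower bounds hold for every termwise smoothing.

The closest earlier results concern semidefinite relaxation. When each $A_g$ is a single row, $\Lambda^2=\max_{v\in\{\pm1\}^{\mathcal G}}v^TAA^Tv$. Choosing the best smoothing parameters is then the dual of the usual relaxation of this maximum, also known as Pietsch factorization [19]. The bound $\pi/2$ is thus a translation of the little Grothendieck inequality, or Nesterov's theorem [11], which is tight for unrestricted matrices (see [1]). Likewise, $\kappa_1=1$ reflects the known exactness of such relaxations under sign conditions [20].

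Constants below $\pi/2$ are known for matrices of bounded order [3] and for special cones of matrices [6]. The best known example is the Goemans–Williamson bound [7], in which $A$ is an incidence matrix with two nonzero entries per *column*. The fused lasso has the transposed matrix. To our knowledge, no dimension-free constant below $\pi/2$ was known for it or for general sparse rows. The last two statements in (3) are our main contribution.

Section 2 gives the smoothing scheme and the upper bounds, and Section 3 proves the lower bounds. Section 4 gives explicit weights for two common regularizers, and Section 5 concludes.

## 2 Weighted Smoothing Scheme

Write $B_g=A_g^TA_g$. For positive weights $\mu=(\mu_g)$, let
$$h_\mu(x)=\max_{v\in Q}\Big\{v^TAx-\frac12\sum_g\mu_g\|v_g\|^2\Big\}.$$
The maximization splits over $g$. Its $g$th part is a convex function of $A_gx$ with a $1/\mu_g$-Lipschitz gradient, and it lies between $\|A_gx\|-\mu_g/2$ and $\|A_gx\|$. Hence $h_\mu$ is a termwise smoothing with
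$$\Delta(h_\mu)\le\frac12\sum_g\mu_g,\qquad L(h_\mu)\le\lambda_{\max}\Big(\sum_g\frac{B_g}{\mu_g}\Big). \tag{4}$$
We select the weights through the concave program
$$S=\max\Big\{\sum_g\sqrt{\operatorname{tr}(B_g\Sigma)}\ :\ \Sigma\succeq0,\ \operatorname{tr}\Sigma=1\Big\}. \tag{5}$$

> **Algorithm 1: Weighted Smoothing**
>
> **Input:** The matrices $A_g$ and a scale $\tau>0$.
>
> **Initialization:** Find a maximizer $\Sigma^*$ of (5) and set $\mu_g=\tau\sqrt{\operatorname{tr}(B_g\Sigma^*)}$.
>
> **At a point $x$:** Set $v_g=A_gx/\max\{\mu_g,\|A_gx\|\}$ for each $g$.
>
> **Output:** $\nabla h_\mu(x)=\sum_gA_g^Tv_g$.

**Remark 1.** Weighted prox-functions already occur in [12], so only the choice of weights is at issue. Problem (5) can be written as a semidefinite program. It is solved once for each regularizer, independently of the loss and of the regularization level. A gradient evaluation then takes the same work as with equal weights.

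**Theorem 1.** *The smoothing in Algorithm 1 has cost at most $S^2$. Moreover:*

*(a) If some diagonal matrix $J$ with entries $\pm1$ makes every $JB_gJ$ entrywise nonnegative, then $S=\Lambda$. This holds in particular if $h$ is 1-sparse.*

*(b) If $h$ is 2-sparse, then $S^2\le\frac32\Lambda^2$.*

*(c) If $h$ is $k$-sparse and $\omega=\sqrt k+2$, then*
$$S^2\le\frac\pi2\Big(1-\frac1{1+2\omega^3e^{\pi\omega/2}}\Big)\Lambda^2.$$

We use two standard Gaussian identities [13, Chapter 11]. Call jointly Gaussian standard vectors $Y,Y'$ *$\rho$-correlated* if their cross-covariance is $\rho I$. Let $u=\sum_ju_j$ be the orthogonal decomposition of a square-integrable function into Hermite polynomials of degree $j$. Then
$$\mathbb E[u(Y')\mid Y]=\sum_j\rho^ju_j(Y). \tag{6}$$
In dimension one,
$$\mathbb E[\operatorname{sgn}Y\operatorname{sgn}Y']=\frac2\pi\arcsin\rho. \tag{7}$$
Throughout, $c_0=\sqrt{2/\pi}$ is the mean absolute value of a standard normal variable.

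The proof needs three lemmas. The first two are known in essence [16, 19], and we include their short proofs. The third is where sparsity enters.

**Lemma 1.** *Every smoothing of $h$ has cost at least $\Lambda^2$, and the Moreau envelope attains this value.*

*Proof.* Write $L,\Delta$ for $L(\tilde h),\Delta(\tilde h)$. Comparing $h-\tilde h$ at $\pm x$ and at $0$ gives
$$2\Delta\ge2h(x)-\big(\tilde h(x)+\tilde h(-x)-2\tilde h(0)\big)\ge2h(x)-L\|x\|^2.$$
Thus $L>0$, and maximizing over $x$ gives $2\Delta\ge\Lambda^2/L$. The envelope $\min_y\{h(y)+\frac12\|x-y\|^2\}$ has a 1-Lipschitz gradient and lies between $h-\Lambda^2/2$ and $h$. ∎

**Lemma 2.** *For all positive weights,*
$$\Big(\sum_g\mu_g\Big)\lambda_{\max}\Big(\sum_g\frac{B_g}{\mu_g}\Big)\ge S^2.$$
*The weights of Algorithm 1 are positive, and for them the two factors equal $\tau S$ and $S/\tau$.*

*Proof.* The largest eigenvalue is at least $\sum_g\operatorname{tr}(B_g\Sigma^*)/\mu_g$, so the inequality follows from Cauchy–Schwarz.

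Suppose that some $\operatorname{tr}(B_g\Sigma^*)$ were zero. Replacing $\Sigma^*$ by $(1-t)\Sigma^*+tI/p$ would gain order $\sqrt t$ in that term and lose $O(t)$ in the others, contradicting optimality. So the objective of (5) is differentiable at $\Sigma^*$, with gradient proportional to $H=\sum_gB_g/\mu_g$. By first-order optimality, $\Sigma^*$ maximizes $\operatorname{tr}(H\Sigma)$ over the feasible set. Therefore $\lambda_{\max}(H)=\operatorname{tr}(H\Sigma^*)=S/\tau$, while $\sum_g\mu_g=\tau S$. ∎

**Lemma 3.** *Let $Z,Z'$ be $r$-correlated standard normal variables, let $\mathbb E\varphi(Z)^2<\infty$, and put $F(r)=\mathbb E[\varphi(Z)\operatorname{sgn}Z']$. Suppose that*
$$|F(r)-\alpha r|\le\beta\ \text{ for all } r\in[-1,1],\qquad \alpha>\beta\sqrt k.$$
*Then every $k$-sparse $h$ satisfies*
$$S^2\le\frac{\mathbb E\varphi(Z)^2}{(\alpha-\beta\sqrt k)^2}\,\Lambda^2.$$

*Proof.* Put $d_i=\sqrt{\Sigma^*_{ii}}$ and $t=\beta\sqrt k/\alpha\in[0,1)$. Choose jointly Gaussian standard normal variables $Z_i$ such that the vector $(d_iZ_i)_i$ has covariance
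$$(1-t)\Sigma^*+t\operatorname{diag}(d_1^2,\dots,d_p^2).$$
Define the random vector $X$ by $X_i=d_i\varphi(Z_i)$. Then $\mathbb E\|X\|^2=\mathbb E\varphi(Z)^2$.

Fix a row $a$ of $A$, and put $u=(a^T\Sigma^*a)^{1/2}$ and $w=(\sum_ia_i^2d_i^2)^{1/2}$. We claim that
$$\mathbb E|a^TX|\ge(\alpha-\beta\sqrt k)\,u. \tag{8}$$
We may assume $u>0$. The variable $V=\sum_ia_id_iZ_i$ has standard deviation
$$s=\sqrt{(1-t)u^2+tw^2}\ge(1-t)u+tw.$$
If $r_i$ is the correlation of $Z_i$ with $V$, then $\sum_ia_id_ir_i=s$. Sparsity gives $\sum_i|a_i|d_i\le\sqrt k\,w$. Hence
$$\mathbb E|a^TX|\ge\mathbb E[a^TX\operatorname{sgn}V]=\sum_ia_id_iF(r_i)\ge\alpha s-\beta\sqrt k\,w\ge\alpha(1-t)u,$$
where the last step uses $\alpha t=\beta\sqrt k$. This is (8).

By Jensen's inequality, $\mathbb E\|A_gX\|$ is at least the norm of the vector with entries $\mathbb E|a^TX|$, where $a$ runs over the rows of $A_g$. By (8), this norm is at least $(\alpha-\beta\sqrt k)\sqrt{\operatorname{tr}(B_g\Sigma^*)}$. Summing over $g$,
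$$(\alpha-\beta\sqrt k)S\le\mathbb Eh(X)\le\Lambda\big(\mathbb E\varphi(Z)^2\big)^{1/2}.\qquad∎$$

We can now prove the theorem.

*Proof of Theorem 1.* The cost bound follows from (4) and Lemma 2. In particular, $S\ge\Lambda$ by Lemma 1.

(a) Let $x_i=J_{ii}\sqrt{\Sigma^*_{ii}}$. Then $\|x\|=1$ and
$$x^TB_gx=\sum_{i,j}|(B_g)_{ij}|\sqrt{\Sigma^*_{ii}\Sigma^*_{jj}}\ge\operatorname{tr}(B_g\Sigma^*).$$
Hence $\Lambda\ge h(x)\ge S$. If $h$ is 1-sparse, every $B_g$ is diagonal and $J=I$ works.

(b) Take $\varphi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. Then $\varphi(Z)$ is uniform on $[-1,1]$, so $\mathbb E\varphi(Z)^2=1/3$. Also $\varphi(z)=\mathbb E\operatorname{sgn}(z+Z'')$ for an independent standard normal $Z''$. By (7),
$$F(r)=\frac2\pi\arcsin\frac r{\sqrt2}.$$
Note that $F(1/\sqrt2)=1/3$, and choose
$$\alpha=F'(1/\sqrt2)=\frac2\pi\sqrt{\frac23},\qquad\beta=\frac\alpha{\sqrt2}-\frac13.$$
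On $[0,1]$ the function $\alpha r-F(r)$ is concave, with maximum $\beta$ at $r=1/\sqrt2$. Its endpoint values are $0$ and $\alpha-\frac12$, and the latter is positive because $\pi^2<32/3$. The function is odd, so its absolute value is at most $\beta$ on $[-1,1]$. Since $\alpha-\beta\sqrt2=\sqrt2/3$, Lemma 3 gives the ratio $(1/3)/(2/9)=3/2$.

(c) Expand $\operatorname{sgn}=\sum_{j\text{ odd}}s_jH_j$ in orthonormal Hermite polynomials, with $H_1(z)=z$. By (6) and (7), $\sum_js_j^2r^j=c_0^2\arcsin r$. Thus $s_1=c_0$, and for $j=2i+1$,
$$s_j^2=\frac{c_0^2}{j\,4^i}\binom{2i}i\ge\frac{c_0^2}{j^2}.$$
Put $\vartheta=1-1/\omega$ and
$$G(r)=\sin\big(\omega\operatorname{artanh}(\vartheta r)\big)=\sum_{j\text{ odd}}G_jr^j.$$
Then $G_1=\sqrt k+1$, and $|G|\le1$ on $[-1,1]$. The function $\operatorname{artanh}$ maps the unit disc into the strip $|\operatorname{Im}z|<\pi/4$. Hence $|G|\le e^{\pi\omega/4}$ on the disc of radius $1/\vartheta$, and Cauchy's estimate gives $|G_j|\le\vartheta^je^{\pi\omega/4}$.

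Let $K=2\omega^3e^{\pi\omega/2}$ and
$$\varphi=H_1-\frac{c_0}K\sum_{j\ge3,\ j\text{ odd}}\frac{G_j}{s_j}H_j.$$
Since $\sum_jj^2\vartheta^{2j}\le2/(1-\vartheta)^3=2\omega^3$, we have $\mathbb E\varphi(Z)^2\le1+1/K$. By (6),
$$F(r)=c_0\Big(1+\frac{\sqrt k+1}K\Big)r-\frac{c_0}KG(r).$$
Apply Lemma 3 with $\alpha=c_0(1+(\sqrt k+1)/K)$ and $\beta=c_0/K$. Then $\alpha-\beta\sqrt k=c_0(1+1/K)$, so $S^2/\Lambda^2\le\frac\pi2\cdot\frac K{K+1}$. ∎

**Remark 2.** Lemma 3 combines two familiar rounding devices: mixing the covariance with its diagonal (outward rotation), and passing Gaussian projections through a nonlinear function. See [5] for both. Designing a rounding through a power series goes back to Krivine [9]. The point here is that the gain from the diagonal cancels the error of the nonlinear function on every sparse row.

**Remark 3.** Part (a) covers the overlapping group lasso, the fused lasso on a bipartite graph, and their sums, with $J$ changing the signs on one side of the graph. For these regularizers, Algorithm 1 with $\tau=\sqrt{2R}/(N+2)$ reduces the smoothing terms in the SSG bound to $\Lambda\sqrt{2R}/(N+2)$, as the Moreau envelope would. On an arbitrary graph they are larger by a factor of at most $\sqrt{3/2}$.

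## 3 Lower Bounds for Termwise Smoothing

One might hope to improve Theorem 1 through a sharper analysis or a different choice of the functions $\psi_g$. The next theorem shows that neither can change the constant in (b) or the exponent in (c). The two theorems together give (3).

**Theorem 2.** *(a) For even $p$, every termwise smoothing of $h(x)=\sum_{i<j}|x_i-x_j|$ on $\mathbb R^p$ has cost at least $\frac{3p}{2(p+1)}\Lambda^2$.*

*(b) For every fixed $\epsilon\in(0,\frac12)$, as $k\to\infty$,*
$$\kappa_k\ge\frac\pi2-O\Big(e^{-(\pi/2-2\epsilon)(1-\epsilon)\sqrt k}\Big).$$

In the classical tight example for $\pi/2$, the variables are the values of a function on Gaussian space, and each row evaluates its linear part. These rows are dense. We imitate them by sparse rows obtained from a numerical differentiation formula.

Lemma 4 reduces general termwise smoothings to the ratio $S/\Lambda$. Lemma 5 supplies the differentiation formula, which is M. Riesz's interpolation formula with a Gaussian multiplier of the kind used in [17]. Lemma 6 collects two elementary inequalities.

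**Lemma 4.** *If $h(x)=\sum_g|a_g^Tx|$ is $(k-1)$-sparse, then $\kappa_k\ge S^2/\Lambda^2$.*

*Proof.* For $\eta>0$, consider the $k$-sparse function $h'(x,z)=\sum_g|a_g^Tx+\eta z_g|$. It has $S'\ge S$ and $\Lambda'\le\Lambda+\eta\sqrt{|\mathcal G|}$. Its rows $a'_g$ are linearly independent, so the arguments of its terms can be prescribed separately.

Let $\tilde h$ be a termwise smoothing of $h'$ with terms $\psi_g$. Varying one argument at a time shows that each $\psi_g$ is a smoothing of $|\cdot|$, and that $\Delta(\tilde h)=\sum_g\Delta(\psi_g)$. With $L_g=L(\psi_g)$, Lemma 1 gives $2\Delta(\tilde h)\ge\sum_g1/L_g$.

Next, choose each argument at a point where $\psi_g''$ exists and is arbitrarily close to $L_g$. This gives $L(\tilde h)\ge\lambda_{\max}(\sum_gL_ga_g'a_g'^T)$. By Lemma 2, $C(\tilde h)\ge S'^2$. Now let $\eta\to0$. ∎

**Lemma 5.** *Fix $\epsilon\in(0,\frac12)$. There is $\bar\rho<1$ such that, for all large $\omega$, there are $O(\omega)$ nodes $\rho_l\in(0,\bar\rho]$ and nonzero real weights $b_l$ with*
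$$\sum_lb_l\rho_l=1,\qquad\sum_l|b_l|\le(1+o(1))\omega,\qquad\sum_l|b_l|\rho_l^2=o(1),$$
$$\delta:=\sup_{j\ge3,\ j\text{ odd}}\Big|\sum_lb_l\rho_l^j\Big|=O\big(e^{-(\pi/4-\epsilon)\omega}\big).$$

*Proof.* Let $M=\lceil\omega/\sqrt\epsilon\rceil$ and $T=M\pi/\omega\in[\pi/\sqrt\epsilon,\,2\pi/\sqrt\epsilon]$. For $1\le l\le M$, put
$$t_l=\frac{(l-\frac12)\pi}\omega,\qquad\rho_l=\tanh t_l,\qquad b_l=\frac{2(-1)^{l-1}e^{-\epsilon\omega t_l^2}}{\omega t_l^2}.$$
We may take $\bar\rho=\tanh(2\pi/\sqrt\epsilon)$. For odd $j\ge1$, integrate
$$\frac{(\tanh t)^j\,e^{-\epsilon\omega t^2}}{t^2\cos\omega t}$$
around the rectangle $|\operatorname{Re}t|\le T$, $|\operatorname{Im}t|\le\pi/4$, on which $|\tanh t|\le1$.

On the horizontal sides, $|\cos\omega t|\ge\sinh(\pi\omega/4)$ and $|e^{-\epsilon\omega t^2}|\le e^{\epsilon\omega}$. On the vertical sides, $|\cos\omega t|\ge1$ and $|e^{-\epsilon\omega t^2}|\le e^{-(\pi^2-1)\omega}$. So the integral is $O(e^{-(\pi/4-\epsilon)\omega})$, uniformly in $j$.

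The residue at $0$ is $1$ if $j=1$ and $0$ otherwise. The residues at $\pm t_l$ add up to $-b_l\rho_l^j$. Hence
$$\sum_lb_l\rho_l^j=\mathbf 1_{\{j=1\}}+O\big(e^{-(\pi/4-\epsilon)\omega}\big).$$
Furthermore,
$$\sum_l|b_l|\le\frac{2\omega}{\pi^2}\sum_{l\ge1}\frac1{(l-\frac12)^2}=\omega,\qquad\sum_l|b_l|\rho_l^2\le\frac2\omega\sum_{l\ge1}e^{-\epsilon\pi^2(l-1/2)^2/\omega}=O(\omega^{-1/2}).$$
Dividing all weights by $\sum_lb_l\rho_l=1+o(1)$ completes the proof. ∎

**Lemma 6.** *Let all random variables below be square integrable.*

*(i) If $U$ has a conditional density bounded by $\gamma$ given $r$, then*
$$\mathbb E|U+r|\le\mathbb E|U|+\mathbb E[r\operatorname{sgn}U]+\gamma\,\mathbb Er^2.$$

*(ii) Let $n$ be even, and let $(X_s,U_s)$, $1\le s\le n$, be i.i.d. pairs in which $X_s$ and $U_s$ each have a symmetric distribution. Then*
$$\mathbb E\Big|\sum_sX_s\Big|\le n\,\mathbb E\Big|X_1+\sum_{s\ge2}U_s\Big|-(n-1)\,\mathbb E\Big|\sum_sU_s\Big|.$$

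*Proof.* (i) For $u\ne0$, the quantity $|u+r|-|u|-r\operatorname{sgn}u$ equals $2(|r|-|u|)_+$ if $ur<0$, and is zero otherwise. Its integral over $u$ is $r^2$.

(ii) The characteristic functions $\chi$ of $X_1$ and $\chi_0$ of $U_1$ are real. Convexity of the $n$th power gives
$$1-\chi^n\le n(1-\chi\chi_0^{n-1})-(n-1)(1-\chi_0^n).$$
Integrate this using $\mathbb E|X|=\frac1\pi\int_{\mathbb R}(1-\mathbb E\cos tX)\,t^{-2}\,dt$. ∎

We now turn to the theorem.

*Proof of Theorem 2(a).* If $x_1\le\dots\le x_p$, then $h(x)=\sum_i(2i-p-1)x_i$. The coefficient vector is itself increasing, so
$$\Lambda^2=\sum_i(2i-p-1)^2=\frac{p(p^2-1)}3.$$
This is the discrete form of Plackett's extremal property of the uniform distribution [14], which also explains the choice of $\varphi$ in Theorem 1(b).

Averaging a termwise smoothing over all permutations of the coordinates increases neither $L$ nor $\Delta$. After subtracting a constant, we may therefore assume that $\tilde h(x)=\sum_{i<j}\psi(x_i-x_j)$, where $\psi$ is even and convex and $\psi(0)=0$. Then $\tilde h$ is even, so $\tilde h(x)\le L\|x\|^2/2$.

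Take half of the coordinates equal to $t/2$ and the rest equal to $-t/2$, with $t\ge0$. At this point,
$$\|x\|^2=\frac{pt^2}4,\qquad h(x)=\frac{p^2}4t,\qquad\tilde h(x)=\frac{p^2}4\psi(t).$$
Hence $\psi(t)\le Lt^2/(2p)$, and $t-\psi(t)$ is bounded on $[0,\infty)$. A bounded concave function on a half-line of this form is nondecreasing. So $t-\psi(t)\ge p/(2L)$ for all $t\ge p/L$.

Compare $h-\tilde h$ at the origin and at a point whose coordinates are pairwise at least $p/L$ apart. This gives $\Delta\ge\binom p2\frac p{2L}$, and therefore
$$2L\Delta\ge\frac{p^2(p-1)}2=\frac{3p}{2(p+1)}\Lambda^2.\qquad∎$$

*Proof of Theorem 2(b).* Fix an even $n$ with $\sqrt{n/(n-1)}\le1+\epsilon/4$, and apply Lemma 5 with $\omega=(1-\epsilon)\sqrt k$. All $O(\cdot)$ and $o(1)$ terms below refer to $k\to\infty$. They are uniform in the auxiliary dimension $d$ and the function $u$ introduced below. Norms of functions are $L^2$ norms for the standard Gaussian measure.

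**Step 1: a random sparse row.** Call a node *near* if $n\rho_l^2\le\frac12$, and *far* otherwise. The total far weight is
$$\zeta=\sum_{l\text{ far}}|b_l|\le2n\sum_l|b_l|\rho_l^2=o(1).$$
Let $Y^1,\dots,Y^n$ be independent standard Gaussian vectors in $\mathbb R^d$, and put $Y=n^{-1/2}\sum_sY^s$. We form random points $P_i$ with deterministic coefficients $a_i$. The points come in pairs, and each pair uses its own independent standard Gaussian vector $W$.

- For each near $l$ and each $s$, take $m_l=\big\lceil\frac{\omega|b_l|}{2n(1-\epsilon)}\big\rceil$ pairs $\sqrt n\rho_lY^s\pm\sqrt{1-n\rho_l^2}\,W$. Each of these points has coefficient $b_l/(2nm_l)$ and is said to belong to *batch $s$*.
- For each far $l$, take one pair $\rho_lY\pm\sqrt{1-\rho_l^2}\,W$. Each of these points has coefficient $b_l/2$.

The number of points is at most $\frac\omega{1-\epsilon}\sum_l|b_l|+O(\omega)\le(1-\epsilon+o(1))k$, which is at most $k-1$ for large $k$. Every point from node $l$ is standard Gaussian and $\rho_l$-correlated with $Y$. The near coefficients satisfy $|a_i|\le(1-\epsilon)/\omega$. Consequently,
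$$\sum_ia_iP_i=Y,\qquad\sum_{i\text{ near}}a_i^2\le1-\epsilon+o(1),\qquad\sum_{i\text{ far}}|a_i|=\zeta. \tag{9}$$
Define $\mathcal R(u)=\sum_ia_iu(P_i)$. In the next two steps we prove
$$\mathbb E|\mathcal R(u)|\le c_0+O(\delta^2)\qquad\text{for every odd }u\text{ with }\|u\|=1. \tag{10}$$

**Step 2: expansion around a linear function.** By rotational invariance, we may write $u=\theta\ell+q$. Here $\ell(y)=y_1$, $0\le\theta\le1$, and $q=\sum_jq_j$ has only odd Hermite degrees $j\ge3$. Put $v=u-\ell$. Since $\|q\|^2=1-\theta^2$,
$$\|v\|^2=(1-\theta)^2+\|q\|^2=2(1-\theta)\le2\|q\|^2. \tag{11}$$
Let
$$Z=\ell(Y),\qquad r_s=\sum_{i\in\text{batch }s}a_iv(P_i),\qquad U_s=\frac{1-\zeta}{\sqrt n}\,\ell(Y^s).$$
By (9), $\mathcal R(u)=Z+\mathcal R(v)$. The triangle inequality gives
$$|\mathcal R(u)|\le\Big|\sum_s(U_s+r_s)\Big|+\sum_{i\text{ far}}|a_i|\,\big|Z+\operatorname{sgn}(a_i)v(P_i)\big|.$$

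The variables $X_s=U_s+r_s$ are i.i.d., and they are symmetric because $v$ is odd. Also $X_1+\sum_{s\ge2}U_s=(1-\zeta)Z+r_1$. Given the Gaussian vectors used in batch 1, the density of $(1-\zeta)Z$ is at most $c_0\Gamma/2$, where
$$1\le\Gamma=\frac{\sqrt{n/(n-1)}}{1-\zeta}\le1+\frac\epsilon4+o(1).$$
Lemma 6(ii), followed by Lemma 6(i), yields
$$\mathbb E\Big|\sum_sX_s\Big|\le(1-\zeta)c_0+n\,\mathbb E[r_1\operatorname{sgn}Z]+\frac{c_0\Gamma}2\,n\,\mathbb Er_1^2.$$

For a far point, $Z$ is conditionally Gaussian given $P_i$, with variance at least $1-\bar\rho^2$. By Lemma 6(i), the expected far sum is at most
$$\zeta c_0+\sum_{i\text{ far}}a_i\,\mathbb E[v(P_i)\operatorname{sgn}Z]+O(\zeta)\|v\|^2.$$
We add the two bounds and use (11) and the symmetry between batches. This gives
$$\mathbb E|\mathcal R(u)|\le c_0+\mathbb E[\mathcal R(v)\operatorname{sgn}Z]+\frac{c_0\Gamma}2\,n\,\mathbb Er_1^2+o(1)\|q\|^2. \tag{12}$$

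**Step 3: the first- and second-order terms.** By (6),
$$\mathbb E[\mathcal R(v)\mid Y]=(\theta-1)Z+\sum_j\Big(\sum_lb_l\rho_l^j\Big)q_j(Y).$$
The last sum has $L^2$ norm at most $\delta\|q\|$. Hence
$$\mathbb E[\mathcal R(v)\operatorname{sgn}Z]\le-c_0(1-\theta)+\delta\|q\|. \tag{13}$$

Similarly,
$$\mathbb E[r_1\mid Y^1]=\frac{\theta-1}{\sqrt n}\Big(\sum_{l\text{ near}}b_l\rho_l\Big)\ell(Y^1)+\sum_j\Big(\frac1n\sum_{l\text{ near}}b_l(\sqrt n\rho_l)^j\Big)q_j(Y^1).$$
The first bracket is within $\zeta$ of $1$. Every other bracket has absolute value at most $\sum_l|b_l|\rho_l^2=o(1)$. Therefore
$$n\,\mathbb E\big(\mathbb E[r_1\mid Y^1]\big)^2\le(1-\theta)^2+o(1)\|q\|^2.$$

It remains to bound the conditional variance. Given $Y^1$, the pairs in batch 1 are independent, and for each pair $P,P'$ the sum $\ell(P)+\ell(P')$ is constant. Unconditionally, $P$ and $P'$ have correlation $2n\rho_l^2-1\le0$. Since only odd degrees occur in $q$, identity (6) gives
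$$\mathbb E\big(q(P)+q(P')\big)^2=2\|q\|^2+2\sum_j(2n\rho_l^2-1)^j\|q_j\|^2\le2\|q\|^2.$$
Thus $n\,\mathbb E\operatorname{Var}(r_1\mid Y^1)\le\sum_{i\text{ near}}a_i^2\,\|q\|^2$. Together with (9) and (11), this shows
$$n\,\mathbb Er_1^2\le2(1-\theta)-(\epsilon-o(1))\|q\|^2. \tag{14}$$

Substitute (13) and (14) into (12), and use $1-\theta\le\|q\|^2$. We obtain
$$\begin{aligned}\mathbb E|\mathcal R(u)|&\le c_0+\delta\|q\|+c_0(\Gamma-1)(1-\theta)-\Big(\frac{c_0\epsilon}2-o(1)\Big)\|q\|^2\\&\le c_0+\delta\|q\|-\Big(\frac{c_0\epsilon}4-o(1)\Big)\|q\|^2.\end{aligned}$$
Maximizing the right side over $\|q\|$ proves (10).

**Step 4: a finite instance.** Take disjoint cubes $D_1,\dots,D_p$ in the half-space $y_1>0$. Let $e_j$ be $\mathbf 1_{D_j}-\mathbf 1_{-D_j}$, normalized in $L^2$, and define
$$h(x)=\mathbb E\Big|\sum_jx_j\mathcal R(e_j)\Big|,\qquad x\in\mathbb R^p.$$
The random vector $(\mathcal R(e_j))_j$ takes finitely many values and has at most $k-1$ nonzero entries. So $h$ is a $(k-1)$-sparse finite sum of absolute values. The functions $e_j$ are odd and orthonormal, so (10) gives $\Lambda\le c_0+O(\delta^2)$.

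For vectors $w_j\in\mathbb R^d$, put $w(y)=\sum_jw_je_j(y)$. Taking $\Sigma$ in (5) proportional to their Gram matrix gives
$$S\ge\frac{\mathbb E\|\sum_ia_iw(P_i)\|}{(\mathbb E\|w(Y)\|^2)^{1/2}}.$$
As the cubes are refined and exhaust the half-space, we can let $w$ converge in $L^2$ to the identity map. By (9), the right side then tends to $\mathbb E\|Y\|/\sqrt d$, which tends to $1$ as $d\to\infty$. Lemma 4 now gives
$$\kappa_k\ge\big(c_0+O(\delta^2)\big)^{-2}=\frac\pi2-O(\delta^2).$$
The bound on $\delta$ in Lemma 5 finishes the proof. ∎

**Remark 4.** The worst-case ratio $S^2/\Lambda^2$ over $k$-sparse functions is at least $\kappa_k$ and obeys the bounds of Theorem 1. It therefore also satisfies (3). Our lower bounds use only single-row terms. Hence (3) also describes the worst-case gap of the semidefinite relaxation of $\max_{v\in\{\pm1\}^{\mathcal G}}\|A^Tv\|^2$, over matrices with at most $k$ nonzero entries per row.

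## 4 Results for Particular Regularizers

For two common regularizers, good weights can be written down without solving (5). We state them up to a common scale.

### 4.1 Hierarchical Norm

The experiments in [10] use $p=2^n$ and $h(x)=\lambda\sum_g\sqrt{|g|}\,\|x_g\|$, where $g$ runs over the $2p-1$ dyadic intervals of $\{1,\dots,p\}$.

With equal weights, $\sum_gB_g=\lambda^2(2p-1)I$, and the cost is $\lambda^2(2p-1)^2$. Both bounds in (4) are attained here, as one sees by evaluating $h_\mu$ near the origin and at large multiples of $(1,\dots,1)$.

With $\mu_g=|g|$, we have $\sum_g\mu_g=p(n+1)$ and $\sum_gB_g/\mu_g=\lambda^2(n+1)I$. The cost is at most $\lambda^2p(n+1)^2$. This equals $h(x)^2$ at the unit vector $x=p^{-1/2}(1,\dots,1)$. By Lemma 1, no smoothing of any kind has lower cost.

The table compares the two costs for $\lambda=1$ and the dimensions used in [10].

| $p$ | Equal weights | $\mu_g=\lvert g\rvert$ (optimal) | Ratio |
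|---|---|---|---|
| 32 | 3,969 | 1,152 | 3.4 |
| 256 | 261,121 | 20,736 | 12.6 |
| 512 | 1,046,529 | 51,200 | 20.4 |

The ratio grows like $p/\log^2p$, so the term (2) improves by a factor of order $\sqrt p/\log p$.

### 4.2 Fused Lasso on a Graph

Let $h(x)=\sum_{ij\in E}w_{ij}|x_i-x_j|$ with positive edge weights and no isolated vertices. Let $d_i=\sum_jw_{ij}$ be the weighted degrees, and choose $\mu_{ij}=w_{ij}(d_i+d_j)$. This choice resembles the diagonal preconditioners of [15].

By Cauchy–Schwarz,
$$\sum_{ij\in E}\frac{w_{ij}(x_i-x_j)^2}{d_i+d_j}\le\sum_{ij\in E}w_{ij}\Big(\frac{x_i^2}{d_i}+\frac{x_j^2}{d_j}\Big)=\|x\|^2.$$
By (4), the cost is at most $\sum_{ij\in E}\mu_{ij}=\|d\|^2$.

If the graph is bipartite, taking $x_i=\pm d_i$ according to the side gives $h(x)=\|d\|^2$. Thus $\Lambda\ge\|d\|$, and this smoothing is optimal among all smoothings. This covers paths, trees and grids.

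On any graph, taking $\Sigma=\operatorname{diag}(d_i^2)/\|d\|^2$ in (5) gives $S\ge\|d\|/\sqrt2$. By Theorem 1(b), the explicit weights then have cost at most $3\Lambda^2$.

## 5 Conclusion

We compared termwise smoothings of a sum of Euclidean norms with the best smoothing of the whole sum. With suitable weights, termwise smoothing is optimal for overlapping group penalties and for the fused lasso on bipartite graphs. On general graphs its worst-case loss is exactly $3/2$. For $k$-sparse rows the loss stays below $\pi/2$ and approaches it at the rate $\exp(-(\pi/2+o(1))\sqrt k)$. The lower bounds concern the smoothing cost in (2), and they do not bound the complexity of arbitrary algorithms for (1). The exact value of $\kappa_k$ for each fixed $k\ge3$ remains open.
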